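\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\sH{\mathsf{H}}
\def\twonr{2^{\lceil nR\rceil}}
\def\tset{\mathcal{T}_\epsilon^{(n)}}

\title{A Short Proof of Ar{\i}kan's Packing Lemma\\ for Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Ar{\i}kan's packing lemma for random codes that obey a fixed set of parity checks. The channel is memoryless, with binary input and finite output alphabet. The codewords share a random syndrome $S$ and are otherwise drawn independently, according to an arbitrary input distribution. The lemma states that the error probability of joint typicality decoding, with a small enough typicality parameter, is exponentially small in the length $n$ if the rate stays a fixed amount below $I(X;Y)-\frac1n I(S;Y^n)$. The proof counts the outputs that are typical with some wrong codeword, and shows that so short a list, chosen from the syndrome alone, rarely contains the actual output. The one product-space inequality that this requires is proved by an elementary induction. The resulting bound is explicit and uniform over parity-check matrices. It also holds for channels with zero transition probabilities, where a Lipschitz estimate in the original proof can fail. For polar parity-check matrices, the source polarization theorem gives $I(S;Y^n)=o(n)$, as in the original work.
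\end{abstract}

\section{Introduction}

A packing lemma tells how many codewords may be drawn at random before one that was not sent is likely to be typical with the channel output. The textbook argument \cite{EGK} uses the independence of such a codeword from the output. Ar{\i}kan \cite{Packing} studied an ensemble in which this independence is lost, because all codewords have the same random syndrome $S$ under a fixed parity-check matrix. He showed that the error probability still decays exponentially once the rate is reduced by $\frac1n I(S;Y^n)$, and that this reduction is asymptotically zero for polar parity checks. The goal of this paper is a simpler proof of that result.

The proof in \cite{Packing}, which is the only one we know of, has two parts. The first splits the error event according to the information density $i(S;Y^n)$, changes measure, and applies the joint typicality lemma. The second bounds three likelihood ratios, two of them ratios of sums over cosets, in order to apply the Azuma--Hoeffding inequality to $i(S;Y^n)$.

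None of these steps is needed here. The wrong codewords are typical with at most about $2^{n(R+H(Y|X))}$ outputs, and they depend on the transmission only through $S$. In effect, they are a list of guesses for $Y^n$ made from $S$. We show that every such list whose size is exponentially smaller than $2^{H(Y^n|S)}$ is exponentially unlikely to succeed. The two sizes meet exactly at Ar{\i}kan's rate. Apart from Jensen's inequality and calculus, the proof of the packing lemma quotes only the binomial tail bound that makes the transmitted codeword typical.

The tools come from the literature on strong converses. Lemma~\ref{Lemma:Smooth} is a weak form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite[Corol.~1.11]{MOS}. We prove it directly, by the induction over sections familiar from Talagrand \cite{Talagrand}. Smoothing the indicator of a set and then comparing it with an entropy is the method of Liu, van Handel and Verd\'u \cite{LHV}, which refines the blowing-up method of Ahlswede, G\'acs and K\"orner \cite{AGK}. In related work, Tomamichel \cite{Tomamichel} applies blowing-up to syndrome decoding of stabilizer codes, and Hermon et al.\ \cite{HHPS} study concentration of information on groups. Our contribution is the reduction of the packing problem to guessing, together with the short proof that it allows.

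Sect.~\ref{Sect:Standard} sets up the decoder and records a count. Sect.~\ref{Sect:Constraints} proves the packing lemma (Theorem~\ref{Thm:Packing}). Sect.~\ref{Sect:Polar} treats polar parity checks, and Sect.~\ref{Sect:Summary} is a summary.

\section{The random-coding setting}\label{Sect:Standard}

Let $(\cX,w(y|x),\cY)$ be a memoryless channel with finite alphabets, let $q$ be a distribution on $\cX$, and let $(X,Y)\sim q(x)w(y|x)$. Write $q^n$ and $w^n$ for the $n$-fold products, and $\mu$ for the smallest positive value of $q(x)w(y|x)$. Entropies are in bits and $\log$ is to base 2.

A code of rate $R$ has codewords $X^n(1),\ldots,X^n(\twonr)$, and the message is uniform and independent of the code. For $\epsilon>0$, the typical set $\tset$ consists of the pairs $(x^n,y^n)$ whose joint type $\pi$ satisfies
$$
|\pi(x,y)-q(x)w(y|x)|\le \epsilon\, q(x)w(y|x)\quad\text{for all $x,y$}.
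$$
The decoder outputs the index of the codeword that is typical with the output $Y^n$, and fails if there is not exactly one such index. Let $P_e$ be the error probability, averaged over the code.

In the ensembles below, the codewords are exchangeable and each has distribution $q^n$. We may therefore assume that $X^n=X^n(1)$ is sent, so that the pairs $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$. Then $P_e\le P(\cE_1)+P(\cE_2)$, where
\begin{align*}
\cE_1&=\{(X^n,Y^n)\notin\tset\},\\
\cE_2&=\{(X^n(j),Y^n)\in\tset\text{ for some $j\ne1$}\}.
\end{align*}
Hoeffding's bound \cite{Hoeffding} says that the average of $n$ i.i.d.\ variables in $[0,1]$ exceeds its mean by $a$ with probability at most $e^{-2na^2}$. Applying it in both directions to each pair $(x,y)$ of positive probability gives
\begin{equation}\label{Eq:E1}
P(\cE_1)\le 2|\cX||\cY|\,e^{-2n\epsilon^2\mu^2}.
\end{equation}

For $\cE_2$ we use only the following count. If $(x^n,y^n)\in\tset$, then
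$$
-\log w^n(y^n|x^n)=-n\sum_{x,y}\pi(x,y)\log w(y|x)
$$
is at most $n(1+\epsilon)H(Y|X)$. Since $w^n(\cdot|x^n)$ sums to one, each $x^n$ is typical with at most $2^{n(1+\epsilon)H(Y|X)}$ outputs. Hence at most
\begin{equation}\label{Eq:K}
K=2^{\lceil nR\rceil+n(1+\epsilon)H(Y|X)}
\end{equation}
outputs are typical with at least one word of a given code.

\section{Constrained random coding}\label{Sect:Constraints}

\subsection{Code generation}

A \emph{constrained ensemble} is specified by a discrete random variable $S$ and distributions $q_s$ on $\cX^n$ with $\sum_s p_S(s)q_s=q^n$. One draws $S$ and then, given $S=s$, draws the codewords independently from $q_s$. This covers all the ensembles of \cite{Packing}.

The \emph{parity-check ensemble} is the following special case. Let $\cX=\F_2$, fix any matrix $\sH\in\F_2^{r\times n}$, and put
$$
p_S(s)=\sum_{x^n:\,x^n\sH^T=s}q^n(x^n).
$$
For $p_S(s)>0$, let $q_s$ be $q^n$ conditioned on $\{x^n\sH^T=s\}$. In this ensemble $S=X^n\sH^T$.

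\subsection{From packing to guessing}

By a \emph{guessing rule of size $k$} we mean a deterministic family of sets $B_s\subseteq\cY^n$ with $|B_s|\le k$ for all $s$. The rule succeeds if $Y^n\in B_S$.

\begin{lemma}\label{Lemma:Reduction}
In any constrained ensemble,
$$
P(\cE_2)\le\sup P(Y^n\in B_S),
$$
where the supremum is over guessing rules of the size $K$ given in \eqref{Eq:K}.
\end{lemma}

\begin{proof}
For every $s$ with $p_S(s)>0$, draw a list $L_s$ of $\twonr-1$ independent words from $q_s$. Do this independently of $(S,X^n,Y^n)$. Taking $L_S$ as the wrong codewords reproduces the ensemble.

Now condition on all the lists, which leaves the distribution of $(S,Y^n)$ unchanged. Let $B_s$ be the set of outputs typical with some word of $L_s$, and let $B_s=\emptyset$ if $p_S(s)=0$. Then $|B_s|\le K$ and $\cE_2=\{Y^n\in B_S\}$. Averaging over the lists proves the lemma.
\end{proof}

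\subsection{Parity-check constraints}

To bound the probability of a successful guess, we replace the indicator of success by a smoothed version. Let $d$ denote Hamming distance. For a positive random variable $V$, let $\Gamma(V)=\exp(\E\ln V)$ denote its geometric mean.

\begin{lemma}\label{Lemma:Smooth}
Let $Z_1,\ldots,Z_n$ be i.i.d.\ on a finite set $\cZ$, and let $0<\rho<1$. For nonempty $A\subseteq\cZ^n$ put
$$
g_A(z^n)=\sum_{a^n\in A}\rho^{d(z^n,a^n)}.
$$
Then $P(Z^n\in A)^{1/\rho}\le\Gamma(g_A(Z^n))$.
\end{lemma}

\begin{proof}
We use two elementary facts. First, $\Gamma$ is superadditive: if $V=\sum_bV_b$ with $V_b>0$, then Jensen's inequality gives
$$
\sum_b\frac{\Gamma(V_b)}{\Gamma(V)}=\sum_b\Gamma(V_b/V)\le\sum_b\E[V_b/V]=1.
$$
Second,
\begin{equation}\label{Eq:Scalar}
\ln\bigl((1-\rho)t+\rho\bigr)\ge (t^\rho-1)/\rho,\qquad 0\le t\le1.
\end{equation}
Indeed, the two sides agree at $t=1$, and the left side has the smaller derivative because $(1-\rho)t+\rho\ge t^{1-\rho}$.

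We argue by induction on $n$. For $n=0$, both sides of the claim equal 1. Let $n\ge1$ and assume, as we may, that $P(Z^n\in A)>0$. For $b\in\cZ$, put
$$
A_b=\{a^{n-1}:(a^{n-1},b)\in A\},\quad f(b)=P(Z^{n-1}\in A_b)^{1/\rho},
$$
and let $\sigma=\sum_bf(b)>0$. For each fixed $z\in\cZ$,
$$
g_A(Z^{n-1},z)=\sum_{b:\,A_b\ne\emptyset}\rho^{d(z,b)}g_{A_b}(Z^{n-1}).
$$
By superadditivity and the induction hypothesis,
$$
\Gamma(g_A(Z^{n-1},z))\ge\sum_b\rho^{d(z,b)}f(b)=(1-\rho)f(z)+\rho\sigma.
$$
Take logarithms and average over $z=Z_n$. With $T=f(Z_n)/\sigma\in[0,1]$, we get
\begin{align*}
\E\ln g_A(Z^n)&\ge\ln\sigma+\E\ln\bigl((1-\rho)T+\rho\bigr)\\
&\stackrel{(a)}{\ge}\ln\sigma+(\E[T^\rho]-1)/\rho\\
&\stackrel{(b)}{\ge}\tfrac1\rho\ln\E[f(Z_n)^\rho]=\tfrac1\rho\ln P(Z^n\in A),
\end{align*}
where (a) is \eqref{Eq:Scalar} and (b) uses $u-1\ge\ln u$.
\end{proof}

Linearity of the constraint enters at just one point: it makes the smoothed indicator depend on $x^n$ only through the syndrome.

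\begin{lemma}\label{Lemma:Guess}
In the parity-check ensemble, for any $\delta>0$, every guessing rule of size $k=2^{H(Y^n|S)-n\delta}$ satisfies
$$
P(Y^n\in B_S)\le 2^{-n\delta^2/(12|\cY|)}.
$$
\end{lemma}

\begin{proof}
Take $Z_i=(X_i,Y_i)$, $\rho=\delta/(6|\cY|)$, and
$$
A=\{(x^n,y^n):y^n\in B_{x^n\sH^T}\}.
$$
We may assume that $A$ has positive probability. Then $k\ge1$, so $\delta\le\log|\cY|$ and $\rho<1$.

Label $\cY$ by the integers modulo $|\cY|$, and write each point of $A$ as $(x^n+u^n,y^n+v^n)$. This shows that $g_A(x^n,y^n)=g(x^n\sH^T,y^n)$, where
$$
g(s,y^n)=\sum_{u^n,v^n}\rho^{\mathrm{wt}(u^n,v^n)}\,
\mathbf{1}\{y^n+v^n\in B_{s+u^n\sH^T}\}
$$
and $\mathrm{wt}$ counts the indices with $(u_i,v_i)\ne(0,0)$. For fixed $s,u^n,v^n$, the indicator equals 1 for at most $k$ words $y^n$. Hence, for every $s$,
$$
\sum_{y^n}g(s,y^n)\le k\bigl(1+(2|\cY|-1)\rho\bigr)^n\le k\,2^{3n|\cY|\rho}=k\,2^{n\delta/2},
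$$
where we used $e^2<2^3$. By Jensen's inequality,
\begin{align*}
\E\log g(S,Y^n)+H(Y^n|S)&=\E\log\frac{g(S,Y^n)}{p_{Y^n|S}(Y^n|S)}\\
&\le\log\max_s\sum_{y^n}g(s,y^n)\\
&\le H(Y^n|S)-n\delta/2.
\end{align*}
Thus $\E\log g_A(Z^n)\le-n\delta/2$. Lemma~\ref{Lemma:Smooth} now gives $\log P(Z^n\in A)\le-\rho n\delta/2$, as claimed.
\end{proof}

The packing lemma follows.

\begin{theorem}\label{Thm:Packing}
Consider the parity-check ensemble for any binary-input memoryless channel with finite output alphabet, any $q$, and any $\sH$. Let $\epsilon>0$ be the typicality parameter. If
$$
\delta=I(X;Y)-\frac{I(S;Y^n)}{n}-\frac{\lceil nR\rceil}{n}-\epsilon H(Y|X)
$$
is positive, then
\begin{equation}\label{Eq:Main}
P_e\le4|\cY|\,e^{-2n\epsilon^2\mu^2}+2^{-n\delta^2/(12|\cY|)}.
\end{equation}
In particular, fix $\Delta>0$ and any $\epsilon>0$ with $\epsilon H(Y|X)<\Delta$. Then $P_e$ decreases exponentially in $n$, uniformly over all $\sH$ and $R$ such that
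$$
R\le I(X;Y)-\tfrac1nI(S;Y^n)-\Delta.
$$
\end{theorem}

\begin{proof}
Since $H(Y^n|S)=nH(Y)-I(S;Y^n)$, the number $K$ in \eqref{Eq:K} equals $2^{H(Y^n|S)-n\delta}$. So \eqref{Eq:Main} follows from \eqref{Eq:E1} and Lemmas~\ref{Lemma:Reduction} and~\ref{Lemma:Guess}. For the last assertion, note that $\delta\ge\Delta-\epsilon H(Y|X)-1/n$.
\end{proof}

\subsection{Relation to the original argument}\label{Sect:Relation}

This part is not needed for Theorem~\ref{Thm:Packing}. It shows that the two intermediate results of \cite{Packing} are also recovered, the second with different constants. Both concern
$$
i(S;Y^n)=\log p_{Y^n|S}(Y^n|S)-\sum_{j=1}^n\log p_Y(Y_j).
$$

Lemma~1 of \cite{Packing} says that, for a sequence of constrained ensembles, $P_e\to0$ when $R<I(X;Y)-\gamma^*$ and $\epsilon$ is small. Here $\gamma^*$ is the infimum of all $\gamma$ with $P(i(S;Y^n)>n\gamma)\to0$. To see this, choose $\epsilon,\eta>0$ with $R+\epsilon H(Y|X)+2\eta<I(X;Y)-\gamma^*$. The members of $B_s$ with $p_{Y^n|S}(y^n|s)\le2^{-n\eta}/K$ have total conditional probability at most $2^{-n\eta}$. So Lemma~\ref{Lemma:Reduction} gives
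$$
P(\cE_2)\le2^{-n\eta}+P\bigl(p_{Y^n|S}(Y^n|S)>2^{-n\eta}/K\bigr).
$$
By the law of large numbers, $\frac1n\log p_{Y^n|S}(Y^n|S)\le\gamma^*-H(Y)+\eta$ with probability tending to one. For large $n$ this bound is below $-\eta-\frac1n\log K$, so $P(\cE_2)\to0$.

Lemma~2 of \cite{Packing} is a tail bound on $i(S;Y^n)$ in the parity-check ensemble. Apply Lemma~\ref{Lemma:Guess} to
$$
B_s=\{y^n:p_{Y^n|S}(y^n|s)\ge2^{-H(Y^n|S)+n\delta}\},
$$
and Hoeffding's bound to $-\sum_j\log p_Y(Y_j)$. The result is
$$
P\bigl(i(S;Y^n)>I(S;Y^n)+2n\delta\bigr)\le2e^{-cn\delta^2}
$$
for all $\delta>0$, where $c>0$ depends only on $q$ and $w$.

In \cite{Packing}, the tail bound rests on the claim that changing one pair $(x_j,y_j)$, within the support, changes $i$ by a bounded amount. This can fail when $w$ has zeros. Let $q$ be uniform, let $w(0|0)=1$ and $w(0|1)=w(1|1)=\frac12$, and let $\sH$ be a parity-check matrix of the repetition code. The input $1^n$ has syndrome $0$. It can produce both $0^n$ and $10^{n-1}$, yet
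$$
i(0;0^n)-i(0;10^{n-1})=\log\frac{2^n+1}{3}.
$$
Theorem~\ref{Thm:Packing} shows that the packing lemma is true for such channels as well.

\section{Polar parity checks}\label{Sect:Polar}

Let $n=2^\ell$, let $G_\ell=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$ be the polar transform \cite{Polar}, which is its own inverse, and put
$$
U^n=X^nG_\ell,\qquad h_i=H(U_i|Y^n,U^{i-1}).
$$
As in \cite{Packing}, fix $0<\beta<1/2$ and take the frozen set to be $\cF=\{i:h_i>2^{-n^\beta}\}$. The polar parity-check matrix $\sH$ has as its rows the columns of $G_\ell$ indexed by $\cF$, so that $S=U_\cF$.

Like \cite{Packing}, we quote the source polarization theorem. We need only the following half of it \cite[Thm.~2 and Prop.~2]{Source}, which rests on \cite{Rate}: \emph{for any $R'>H(X|Y)$ and $\beta'<1/2$, all but at most $\lceil nR'\rceil$ of the $h_i$ are $O(2^{-n^{\beta'}})$, uniformly in $i$.} (The transform in \cite{Source} includes a bit reversal. This commutes with $G_\ell$ and so only reorders the i.i.d.\ pairs.) Taking $\beta'>\beta$ and $R'$ arbitrarily close to $H(X|Y)$ gives
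\begin{equation}\label{Eq:Frozen}
|\cF|\le nH(X|Y)+o(n).
\end{equation}

\begin{corollary}
For the polar parity-check matrices defined above, $I(S;Y^n)=o(n)$. Hence, for any fixed $R<I(X;Y)$ and any fixed $\epsilon>0$ with $\epsilon H(Y|X)<I(X;Y)-R$, the error probability of the ensemble decreases exponentially in $n$.
\end{corollary}

\begin{proof}
The chain rule gives $\sum_{i=1}^nh_i=nH(X|Y)$. Since conditioning reduces entropy,
$$
H(U_\cF|Y^n)\ge\sum_{i\in\cF}h_i\ge nH(X|Y)-n2^{-n^\beta}.
$$
Also $H(U_\cF)\le|\cF|$. Subtracting and using \eqref{Eq:Frozen} gives $I(S;Y^n)=o(n)$. Now apply Theorem~\ref{Thm:Packing}.
\end{proof}

\section{Summary}\label{Sect:Summary}

The packing lemma of \cite{Packing} has been reduced to a comparison between two numbers: the number of outputs covered by the wrong codewords, and $2^{H(Y^n|S)}$. The comparison uses one inequality on product spaces, proved here in full, and no estimate of likelihood ratios. The bound on $P(\cE_2)$ has an exponent quadratic in the rate margin $\delta$, with a coefficient that depends only on the size of the output alphabet. We have not tried to optimize this coefficient. As in \cite{Packing}, the results concern random codes that satisfy polar parity checks, and not ordinary polar codes.

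\end{document}
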